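# How Well Can a Feature Hide from Distance Covariance? Sharp Bounds for Screening and Residual Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Paul (2025) transfer a random forest between domains by fitting a second forest to residuals, with splitting probabilities proportional to squared distance covariances. Like the screening literature, they assume that relevant features have distance covariances that are not too small. We determine how small these can be. A feature of a smooth function can be completely hidden. For sparse polynomials of degree $D$ in each of their independent uniform features, we prove that a feature with total influence $\tau$ has squared distance covariance at least $c\tau^{2D}$, and that the exponent is exact for every $D$. Three consequences follow. First, distance covariance detects influences down to order $n^{-1/(2D)}$, and no marginal screening rule does better. Second, marginal screening has a sharp transition at degree $\log n/(4\log\log n)$. Third, the worst-case risk of the transfer forest over polynomial differences has exact order $(\log n)^{-1/(2D)}$, although it converges at a polynomial rate for each fixed difference.

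*Keywords:* distance covariance, feature screening, random forest, transfer learning.

## 1. Introduction

Random forests (Breiman, 2001) work best when their splits are spent on the features that matter. Biau (2012) and Klusowski (2021) made this precise for the centered random forest (CRF) of Breiman (2004). Its rate is governed by the smallest splitting probability given to a relevant feature.

Li and Paul (2025) build a transfer learning method on this fact. They assume that the difference $R=f_t-f_s$ between the target and source regression functions involves few features. They then fit a CRF to the residuals of a source forest, weighting each feature by its distance covariance (Székely, Rizzo and Bakirov, 2007) with those residuals.

Their analysis identifies two kinds of irrelevance: that $x_j$ is not an argument of $R$, and that $X_j$ is stochastically independent of $R(\mathbf X)$. These can differ. For $\mathbf X$ uniform on $[-1,1]^3$, the function
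$$R(\mathbf x)=\tfrac12\{\cos\pi(x_1+x_2)+x_3\}\tag{1}$$
depends strongly on $x_1$, yet $R(\mathbf X)$ is independent of $X_1$. So smoothness does not reconcile the two notions. Li and Paul contrast their model with the polynomial differences of Cai and Pu (2024), which suggests our question. Can a feature of a polynomial hide from distance covariance, and if not, how close can it come?

Existing guarantees for distance covariance screening assume a minimum marginal signal. Examples are condition (C2) of Li, Zhong and Zhu (2012), Condition 3 of Kong et al. (2017), and Assumption 3.5 of Li and Paul (2025). Marginal regression has been justified for convex functions (Xu, Chen and Lafferty, 2016) and for additive models (Klusowski and Tian, 2021), but it misses $x_1x_2$. Joshi, Misiakiewicz and Srebro (2024) characterize query complexity through the sets of features that are detectable, with constants that depend on the function.

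The closest work is Andoni et al. (2014), who learn sparse polynomials by correlating the *square* of the response with orthogonal polynomials. Kong et al. (2017) also use the square, for pairwise interactions. The idea that second moments reveal the variables of a polynomial is due to these authors. To our knowledge, the sharp strength of the marginal signal has not been determined, nor whether a statistic that uses the whole joint law can extract more.

We settle both points. Let $\tau_j$ be the total influence of feature $j$, and let $\omega_j$ be its squared distance covariance with the noisy response. We prove $\omega_j\gtrsim\tau_j^{2D}$ for degree $D$, together with a dimension-free version that has the correct dependence on $D$. We then construct polynomials for which the entire joint law of feature and response is this close to independence. Thus distance covariance is rate-optimal among marginal statistics. Using its *magnitude* as a splitting probability, however, gives the transfer forest a logarithmic worst-case rate, which we find exactly.

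## 2. Distance covariance weights for the residual forest

We rescale the features to $[-1,1]$, which changes neither the weights nor the forests. Norms without a subscript are $L^2$ norms.

**Assumption 2.1.** The vector $\mathbf X$ is uniform on $[-1,1]^d$ and $\|R\|_\infty\le1$. The target noise $\epsilon$ is independent of $\mathbf X$ and satisfies $\mathbb Ee^{\lambda\epsilon}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$, where $\sigma>0$.

This assumption holds throughout. By *Gaussian noise* we mean $\epsilon\sim N(0,\sigma^2)$.

### 2.1 Influence and marginal dependence

Call $Y=R(\mathbf X)+\epsilon$ the *exact residual*. Let $E_j$ denote averaging over $x_j$, and define
$$\tau_j=\|R-E_jR\|^2,\qquad \omega_j=\mathcal V^2(X_j,Y),\qquad \chi_j=\chi^2\big(P_{X_j,Y}\,\|\,P_{X_j}\otimes P_Y\big).$$
The total influence $\tau_j$ is the unnormalized total Sobol' index. It is the smallest squared error of a predictor that ignores feature $j$.

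Let $\mathcal P(D,l)$ be the set of polynomials bounded by one on the cube that involve at most $l$ features and have degree at most $D\ge1$ in each.

We write $\hat\omega_j$ for the squared distance covariance of the empirical law of $n$ observations. A *marginal rule* decides whether to keep feature $j$ from $(X_{ij},Y_i)_{i\le n}$ alone, possibly using randomization. It has *level* $\gamma$ on a class if it keeps $j$ with probability at most $\gamma$ whenever $R$ is in the class and does not involve $x_j$.

### 2.2 Review of the transfer forest

The procedure of Li and Paul (2025) subtracts a source fit $\hat f_s$ from $2n$ target responses. The first $n$ residuals give the weights $p_j=\hat\omega_j/\sum_k\hat\omega_k$, as in their Theorem 3.8. We use equal weights if the denominator vanishes.

An infinite CRF of depth $m$ is then fitted to the other $n$ residuals. Each node is halved along feature $j$ with probability $p_j$, and each leaf predicts its sample mean, or zero if it is empty. Adding $\hat f_s$ back gives $\hat f_t$, with risk
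$$\mathcal R_m(R)=\mathbb E\|\hat f_t-f_t\|^2 .$$

**Assumption 2.2.** The source fit is independent of the target data, and $\delta=f_s-\hat f_s$ satisfies $\mathbb E\|\delta\|^2\le C_sn^{-z_s}$ for some $z_s\in(0,1]$.

This covers a known $f_s$. By Theorem 2 of Klusowski (2021), it also covers a tuned source CRF when $f_s$ is bounded with bounded partial derivatives and the source sample has at least $n$ points.

## 3. Theoretical results

We begin with a quantitative form of the second-moment idea. Let $\mu$ and $V$ be the mean and variance of $R(\mathbf X)$. Let $L_k$ be the orthonormal Legendre polynomials, and put $b_k=\mathbb E[L_k(X_j)(R-\mu)^2]$.

**Lemma 3.1.** *If $R$ is a polynomial of degree at most $D$ in $x_j$ for each value of the other features, then*
$$\tau_j\le 80\,D^2\,V^{1-1/D}\max_{1\le k\le2D}|b_k|^{1/D}.$$

The lemma allows arbitrary dependence on the other features. It leads to the following minimum signal guarantee.

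**Theorem 3.2.**

*(i) Under the condition of Lemma 3.1, with $C$ depending only on $\sigma$,*
$$\tau_j\le C D^2\,V^{1-1/D}\big\{\omega_j\log^{3/2}(e+1/\omega_j)\big\}^{1/(2D)}.$$
*In particular, $\omega_j=0$ implies $\tau_j=0$.*

*(ii) If $R\in\mathcal P(D,l)$, then $\omega_j\ge c\,\tau_j^{2D}$, where $c>0$ depends only on $D$, $l$ and $\sigma$.*

Since the proof uses only second moments, one might expect distance covariance to be much larger than this bound. The next theorem shows that it need not be.

**Theorem 3.3.** *Let the noise be Gaussian.*

*(i) For each $D\ge1$ and $a\in(0,1]$ there is a smooth $R$ of three features, of degree $D$ in $x_1$, with*
$$\tau_1\ge ca^2,\qquad \omega_1+\chi_1\le C\{a/(4D)\}^{4D}.$$
*For each $D\ge8$ there is $R\in\mathcal P(D,3)$ with $\tau_1\ge c$ and $\omega_1+\chi_1\le(C/D)^{4D}$. The constants depend only on $\sigma$.*

*(ii) For each $D\ge1$ there are an integer $l_D$, a number $a_0>0$, and functions $R_a\in\mathcal P(D,l_D)$ for $0<a\le a_0$, with*
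$$\tau_1\ge ca^2,\qquad \tau_2\ge c,\qquad \omega_1+\chi_1\le Ca^{4D}.$$
*The constants depend only on $D$ and $\sigma$. One can take $l_1=l_2=3$.*

Part (i) shows that neither the factor $D^2$ nor the exponent $1/(2D)$ in Theorem 3.2(i) can be improved. In that example, feature 1 rotates a nearly rotation-invariant complex variable while barely changing its modulus.

Part (ii) shows that Theorem 3.2(ii) is sharp within its own class. There, feature 1 moves the value of $R$ at first order, while the conditional law of $R$ is unchanged through order $2D-1$.

Because these examples control $\chi_j$, they limit every marginal statistic.

**Theorem 3.4.** *Let $t=\log(1/\gamma)\in[1,n]$, and suppose exact residuals are observed. The constants $c$ and $C$ below depend only on $D$, $l$ and $\sigma$.*

*(i) For a suitable $C_0=C_0(\sigma)$, the rule that keeps $j$ when $\hat\omega_j>C_0t/n$ has level $\gamma$. If $R\in\mathcal P(D,l)$ and $\tau_j\ge C(t/n)^{1/(2D)}$, it keeps $j$ with probability at least $1-\gamma$.*

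*(ii) Let the noise be Gaussian and $d>l\ge l_D$. There is $R\in\mathcal P(D,l)$ with $\tau_1\ge c(t/n)^{1/(2D)}$ such that every marginal rule of level $\gamma$ keeps feature 1 with probability at most $\gamma^{1/4}$.*

The sharp dependence on $D$ also locates the degree at which marginal screening stops working.

**Corollary 3.5.** *Fix $\gamma\le1/e$ and $\kappa>0$, and let $D_n=\lfloor\kappa\log n/\log\log n\rfloor$.*

*(i) If $\kappa<1/4$, there is a sequence $\tau_n^*\to0$ with the following property. Whenever $R$ has degree at most $D_n$ in $x_j$ and $\tau_j>\tau_n^*$, the rule of Theorem 3.4(i) keeps $j$ with probability at least $1-\gamma$.*

*(ii) If $\kappa>1/4$, $d\ge4$ and the noise is Gaussian, there are $R_n\in\mathcal P(D_n,3)$ with $\tau_1\ge c>0$ for which every marginal rule of level $\gamma$ keeps feature 1 with probability at most $\gamma+o(1)$.*

We now return to the transfer forest, with estimated residuals and estimated weights.

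**Theorem 3.6.** *Fix $D$ and $d\ge l\ge l_D$. Under Assumption 2.2 with Gaussian noise, for all large $n$,*
$$\frac{c}{(\log n)^{1/(2D)}}\le\sup_{R\in\mathcal P(D,l)}\inf_{m}\mathcal R_m(R)\le\inf_m\sup_{R\in\mathcal P(D,l)}\mathcal R_m(R)\le\frac{C}{(\log n)^{1/(2D)}}.$$
*The upper bound is attained at $m=\lfloor\frac12\log_2n\rfloor$. At this depth, each fixed $R\in\mathcal P(D,l)$ has risk $O(n^{-c(R)})$ for some $c(R)>0$. Both upper bounds hold for every $l\le d$ and every noise law in Assumption 2.1.*

Hence the transfer forest is uniformly consistent over polynomial differences, with no signal assumption. This fails for general smooth differences: the proof shows that its risk for the function (1) stays bounded away from zero at every depth.

## 4. Takeaways for the choice of weights

Theorem 3.6 agrees with the polynomial rate in Corollary 3.9 of Li and Paul (2025) when the latter is read as a statement about a fixed $R$. It also shows that this rate cannot be uniform over $\mathcal P(D,l)$, even if $f_s$ is known and an oracle chooses the depth. By inequality (7) below, equal weights $p_j=1/d$ do give a uniform polynomial rate. In the worst case, proportional weights are therefore much worse than no weighting.

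The reason is that a tree has only about $\log_2n$ useful levels. A feature with $\omega_j$ a small multiple of $1/\log n$ is easy to detect but is seldom split. Thresholding removes this loss.

**Corollary 4.1.** *Suppose the residuals are exact and $1\le\log(dn)\le n$. Apply the rule of Theorem 3.4(i) with $\gamma=1/(dn)$. Give equal weights to the kept features, or to all features if none is kept. With $m=\lfloor\frac12\log_2n\rfloor$,*
$$\sup_{R\in\mathcal P(D,l)}\mathcal R_m(R)\le C\Big\{n^{-1/(2l)}+\Big(\frac{\log(dn)}n\Big)^{1/(2D)}\Big\},$$
*where $C$ does not depend on $d$.*

## 5. Conclusion

For polynomial functions of independent uniform features, the usual minimum signal assumption follows from a lower bound on influence, and its exact form is $\omega_j\gtrsim\tau_j^{2D}$. This exponent determines both the detection boundary of marginal screening and the worst-case risk of the distance covariance weighted transfer forest.

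Our lower bounds use Gaussian noise. They concern marginal rules and this forest, and do not limit procedures that examine features jointly. For $D\ge3$ the construction gives no explicit value of $l_D$. The upper bounds also cover polynomials of total degree $D$, but we have not determined the sharp exponent for that smaller class.

## 6. Proof of theoretical results

### 6.1 Additional lemmas and propositions

Let $U\in[-1,1]$ and let $Y$ be any integrable random variable. Put $H(x,y)=\operatorname{Cov}(1\{U\le x\},1\{Y\le y\})$. Hoeffding's covariance identity states that
$$\operatorname{Cov}(g(U),h(Y))=\iint g'(x)h'(y)H(x,y)\,dx\,dy\tag{2}$$
for smooth $g$ and $h$. We use it only when $h'$ is bounded, or when $h$ is quadratic and $Y$ is sub-Gaussian. Taking complex exponentials in (2) and applying Plancherel's theorem to the definition of distance covariance gives
$$\mathcal V(U,Y)=2\|H\|_{L^2([-1,1]\times\mathbb R)}.\tag{3}$$

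**Lemma 6.1.** *Let $\chi$ be the $\chi^2$ divergence of the law of $(U,Y)$ from the product of its marginals. Let $\hat{\mathcal V}$ be the empirical version of $\mathcal V=\mathcal V(U,Y)$.*

*(a) $|\mathcal V(U,Y)-\mathcal V(U,Y')|^2\le8\,\mathbb E|Y-Y'|$.*

*(b) $\mathcal V^2\le2\min(1,\chi)\,\mathbb E|Y|$.*

*(c) $\mathbb E(\hat{\mathcal V}-\mathcal V)^2\le C\,\mathbb E|Y|/n$. If $Y$ is the exact residual and $1\le t\le n$, then $\mathbb P\{(\hat{\mathcal V}-\mathcal V)^2>C_0t/n\}\le e^{-t}$ for some $C_0=C_0(\sigma)$.*

*Proof.* (a) The squared difference of the two functions $H$ is at most $\mathbb E|1\{Y\le y\}-1\{Y'\le y\}|$. Integrate and use (3).

(b) Apply Cauchy–Schwarz under the joint law, and separately under the product law. This gives $H^2\le\min(1,\chi)F_Y(1-F_Y)/4$. Finally, $\int F_Y(1-F_Y)\le\mathbb E|Y|$.

(c) Put $I(x)=1\{U\le x\}$ and $\eta(y)=1\{Y\le y\}-1\{0\le y\}$, so that $\|\eta\|^2=|Y|$. With bars denoting sample means,
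$$\hat H-H=(\overline{I\eta}-\mathbb EI\eta)-\bar I\,(\bar\eta-\mathbb E\eta)-(\bar I-\mathbb EI)\,\mathbb E\eta .$$
Each bracket is a centered sample mean in a Hilbert space, while $\|\bar I\|^2\le2$ and $\|\mathbb E\eta\|^2\le\mathbb E|Y|$. This gives the moment bound.

For the tail bound we use the inequality of Pinelis and Sakhanenko (1986). If centered i.i.d. vectors in a separable Hilbert space satisfy $\mathbb E\|\xi\|^r\le r!M^r/2$ for all $r\ge2$, then $\|\bar\xi\|\le2M(\sqrt{t/n}+t/n)$ with probability at least $1-2e^{-t}$. It applies to all three brackets with $M=M(\sigma)$. Use it with $t+\log6$ in place of $t$. ∎

Let $\phi$ be the $N(0,\sigma^2)$ density, and put $M_r(y)=\max_{i\le r}\sup_{|v|\le1}|\phi^{(i)}(y-v)|$.

**Lemma 6.2.** *Let the noise be Gaussian. Suppose the density of the exact residual given $X_1=x$ satisfies $|p(y\mid x)-p_0(y)|\le\rho M_r(y)$ for all $x,y$ and some function $p_0$. Then $\omega_1+\chi_1\le C(r,\sigma)\rho^2$.*

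*Proof.* The marginal density satisfies $|p(y\mid x)-p(y)|\le2\rho M_r(y)$ and $p(y)\ge\phi(|y|+1)$. Hence $\chi_1\le4\rho^2\int M_r(y)^2/\phi(|y|+1)\,dy$, and this integral is finite. Now apply Lemma 6.1(b). ∎

The next proposition is the main construction. We write $[s^k]$ for the $k$th Taylor coefficient at $s=0$.

**Proposition 6.3.** *For every $D\ge1$ there are an integer $N$ and a polynomial $F(s,u,\mathbf z)$, with $\mathbf z\in\mathbb R^N$ and degree at most $D$ in each variable, such that:*

*(a) $F(0,u,\mathbf z)$ is a nonconstant function of $u$ alone, bounded by 2 on $[-1,1]$;*

*(b) $\partial_sF(0,u,\mathbf z)\not\equiv0$;*

*(c) if $(U,\mathbf Z)$ is uniform on $[-1,1]^{1+N}$, then $[s^k]\,\mathbb E\psi(F(s,U,\mathbf Z))=0$ for every smooth $\psi$ and every $1\le k\le2D-1$.*

*Proof.* Put $w(u)=1-u^2$. For $D=1$ take $F=u+sz$. For $D=2$ take
$$F=g(u)+sz\,w(u)+s^2v'(u)/6,\qquad g=(1+u)^2/2,\qquad v=(1-u)w .$$
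In both cases the odd coefficients vanish by the symmetry of $Z$. For $D=2$ we have $g'v=w^2$, so the second coefficient is
$$\tfrac16\mathbb E[\psi''(g)w^2+\psi'(g)v']=\tfrac16\mathbb E[(\psi'(g)v)']=0.$$
From now on let $D\ge3$.

*Step 1: a family of perturbations.* For $\theta=(\alpha_1,\dots,\alpha_D,\beta_2,\dots,\beta_D)$ put
$$A(s)=\sum_{i=1}^D\alpha_is^i,\qquad B(s)=\sum_{i=2}^D\beta_is^i,\qquad h_\theta(s,u)=w(u)\{A(s)+uB(s)\}.$$
Expand $\psi(u+h_\theta)$ in powers of $h_\theta$ and integrate by parts. There are no boundary terms, because $w^r$ vanishes to order $r$ at $\pm1$. For $k\ge1$ we obtain
$$[s^k]\int_{-1}^1\psi(u+h_\theta)\,du=\int_{-1}^1\psi'(u)J_k(\theta)(u)\,du,\qquad J_k(\theta)=\sum_{1\le i+2r\le k}\Gamma_{ir}\,[s^k]A^iB^r,\tag{4}$$
where
$$\Gamma_{ir}=\frac1{i!\,r!}\Big(-\frac d{du}\Big)^{i+r-1}(w^{i+r}u^r).$$
With $e=i+2r$, the polynomial $\Gamma_{ir}$ has degree $e+1$ and is divisible by $w$. Computing its leading coefficient gives
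$$\Gamma_{ir}=w(u)\{c_{ir}u^{e-1}+\text{lower powers}\},\qquad c_{ir}=\frac{(e+i+r)!}{(e+1)!\,i!\,r!}.\tag{5}$$

*Step 2: no nonzero functional of $J_k$ has a fixed sign.* Let $1\le k\le2D-1$. Let $\Lambda$ be a linear functional on polynomials in $u$ with $\Lambda(J_k(\theta))\ge0$ for all $\theta$. We claim that $\Lambda\circ J_k\equiv0$. Suppose not.

If $k>D$, the terms with $i+r=1$ are absent from (4), and every remaining $\Gamma_{ir}$ has integral zero over $[-1,1]$. In this case we subtract a multiple of that integral from $\Lambda$ and assume $\Lambda(w)=0$.

Let $e$ be the least positive integer with $\Lambda(wu^{e-1})\ne0$. By (5) we have $e\le k$, and $e\ge2$ if $k>D$. Replace $(A,B)$ by $(\lambda A,\lambda^2B)$, divide by $\lambda^e$, and let $\lambda\downarrow0$. It follows that
$$G(A,B)=[s^k]\sum_{i+2r=e}c_{ir}A^iB^r$$
does not change sign. We contradict this in three cases, writing $\nu=k-e$ and letting $t$ range over $\mathbb R$.

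- If $\nu=0$, take $A=2ts$ and $B=-s^2$. Then $(e+1)G=[x^e](1-2tx+x^2)^{-(e+1)}$, which is a Gegenbauer polynomial of degree $e$ in $t$. It has $e$ simple real zeros (Szegő, 1975, Theorem 3.3.1), so it changes sign.
- If $1\le\nu\le D-1$, take $A=s(1+ts^\nu)$ and $B=0$. Then $G=c_{e0}\,et$.
- If $\nu\ge D$, then $k>D$, so $e\ge2$ and $\nu\le2D-3$. Take $A=s(1+s^{\nu-D+1}+ts^{D-1})$ and $B=0$. Since $2(D-1)>\nu$, the function $G$ is affine in $t$. Its slope is $c_{e0}\,e(e-1)\ne0$.

This proves the claim.

*Step 3: a mixture with exact cancellation.* Let $J=(J_1,\dots,J_{2D-1})$, and let $W$ be the finite-dimensional space spanned by its image. We show that zero is interior, in $W$, to the convex hull of the image.

Otherwise there is a nonzero functional $\sum_k\Lambda_k$ on $W$ that is nonnegative on the image. Replacing $s$ by $\lambda s$ gives $\sum_k\lambda^k\Lambda_k(J_k(\theta))\ge0$. Take the largest $k$ with $\Lambda_k\circ J_k\not\equiv0$ and let $\lambda\to\infty$. Then $\Lambda_k\circ J_k\ge0$, contrary to Step 2.

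Since $J(0)=0$, the ranges of the derivatives $J'(\theta)$ together span $W$. Choose finitely many points $\theta_i$ at which these ranges span $W$, including one point with $\alpha_1\ne0$. A small negative multiple of $\sum_iJ(\theta_i)$ lies in the convex hull. After adding finitely many further points, we therefore have positive probabilities $\rho_i$ with
$$\sum_i\rho_iJ(\theta_i)=0.$$

*Step 4: realizing the mixture by a multilinear polynomial.* For a random vector $\zeta$, consider the $W$-valued map
$$(\vartheta_i)_i\longmapsto\mathbb E\,J\Big(\sum_i\vartheta_i\zeta_i\Big).$$
It is a polynomial in the $\vartheta_i$ and in the moments of $\zeta$ of order at most $2D-1$.

Let $\zeta^0$ equal the $i$th unit vector with probability $\rho_i$. For $\zeta=\zeta^0$ the map is $\sum_i\rho_iJ(\vartheta_i)$, which vanishes at $(\theta_i)_i$ and has a surjective derivative there. By the implicit function theorem, the map has a zero near $(\theta_i)_i$ whenever these moments of $\zeta$ are close enough to those of $\zeta^0$.

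We now find such a $\zeta$ that is multilinear in independent uniform variables. Write $\zeta^0$ as a step function of a standard normal variable $\xi$, and approximate its coordinates in $L^{2D}$ by polynomials in $\xi$. Expand these in Hermite polynomials and replace each $\mathrm{He}_r(\xi)$ by
$$S_{r,N}=r!\,(3/N)^{r/2}\sum_{i_1<\dots<i_r\le N}Z_{i_1}\cdots Z_{i_r}.$$
As $N\to\infty$, the $S_{r,N}$ converge jointly in law to the $\mathrm{He}_r(\xi)$ (Rubin and Vitale, 1980). Bonami's (1970) inequality, applied conditionally on the $|Z_i|$, gives $\|S_{r,N}\|_q\le\{3(q-1)\}^{r/2}\sqrt{r!}$ for $q\ge2$. Hence all joint moments converge, and a large fixed $N$ suffices.

We have obtained a multilinear map $\theta(\mathbf z)=\sum_i\vartheta_i\zeta_i(\mathbf z)$ with $\mathbb EJ(\theta(\mathbf Z))=0$. The second moment of its coordinate $\alpha_1(\mathbf Z)$ is close to that under the mixture, and so is positive.

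Take $F=u+h_{\theta(\mathbf z)}(s,u)$. Its degrees are at most $D$ in $s$, three in $u$, and one in each $z_i$. Property (a) is clear, (b) holds because $\partial_sF(0,u,\mathbf z)=w(u)\alpha_1(\mathbf z)$, and (c) follows from (4). ∎

### 6.2 Proof of Lemma 3.1

Assume $V>0$. Let $v(x)$ be the function $R-\mu$ with $x_j=x$ held fixed. Then $v$ is a polynomial of degree at most $D$ with values in $L^2$ of the other features.

The real polynomial $Q(x)=\|v(x)\|^2$ equals $V+\sum_{k=1}^{2D}b_kL_k(x)$. Therefore
$$\rho:=\sup_{|x|\le1}|Q(x)-V|\le2D\sqrt{4D+1}\,\max_k|b_k|\le5^D\max_k|b_k|.$$
It suffices to prove $\tau_j\le16D^2V(\rho/V)^{1/D}$.

Suppose $\rho>0$ and put $T=\frac12(V/\rho)^{1/(2D)}$. If $T<2$, the claim follows from $\tau_j\le V$. If $T\ge2$, Chebyshev's bound on the growth of polynomials gives $|Q-V|\le\rho(2T)^{2D}=V$ on $[-T,T]$. Thus $\|v\|^2\le2V$ on this larger interval.

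Apply Bernstein's inequality on $[-T,T]$ to the inner product of $v$ with an arbitrary unit vector. For $|x|\le1$ it gives
$$\|v'(x)\|^2\le\frac{2VD^2}{T^2-1}\le\frac{8VD^2}{3T^2}.$$
Consequently
$$\tau_j\le\mathbb E\|v(X_j)-v(0)\|^2\le VD^2/T^2=4D^2V(\rho/V)^{1/D}.$$
If $\rho=0$, the same argument applies with arbitrarily large $T$ and gives $\tau_j=0$. ∎

### 6.3 Proof of Theorem 3.2

(i) The noise is independent and centered, so $b_k=\operatorname{Cov}(L_k(X_j),(Y-\mu)^2)$. By (2) and the bound $\|L_k'\|_\infty\le k^2\sqrt{2k+1}$,
$$|b_k|\le CD^{5/2}\iint(|y|+1)\,|H(x,y)|\,dx\,dy.$$
If $\omega_j=0$, the right side vanishes. Otherwise split the integral at $|y|=y_0$, where $y_0=1+2\sigma\log^{1/2}(e+1/\omega_j)$.

By (3) and Cauchy–Schwarz, the inner part is at most $Cy_0^{3/2}\sqrt{\omega_j}$. On the outer part,
$$|H(x,y)|\le e^{-(|y|-1)^2/(2\sigma^2)}\le\frac{e^{-(|y|-1)^2/(4\sigma^2)}}{e+1/\omega_j},$$
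so that part is at most $C\sqrt{\omega_j}$. Insert these bounds in Lemma 3.1, and note that $(CD^{5/2})^{1/D}$ is bounded in $D$.

(ii) We may take $d=l$, so that $\mathcal P(D,l)$ is a compact subset of a finite-dimensional coefficient space. Fix $1\le k\le2D$ and define
$$\Delta_R(\xi)=\mathbb E[L_k(X_j)e^{\mathrm i\xi R(\mathbf X)}],\qquad\Phi(R)=\int_0^{1/\sigma}|\Delta_R(\xi)|^2\,d\xi .$$
By (2), (3) and Plancherel's theorem,
$$\int|\Delta_R(\xi)|^2\,|\mathbb Ee^{\mathrm i\xi\epsilon}|^2\,\xi^{-2}\,d\xi\le C\omega_j.$$
For $|\xi|\le1/\sigma$ we have $|\mathbb Ee^{\mathrm i\xi\epsilon}|\ge1-\sigma^2\xi^2/2\ge1/2$. Hence $\Phi(R)\le C\omega_j$. By Lemma 3.1, it remains to show that $b_k(R)^2\le C\Phi(R)$ on $\mathcal P(D,l)$.

This is a Bernstein-type inequality for an analytic family, in the spirit of Françoise and Yomdin (1997). We prove it with the curve selection lemma (Łojasiewicz, 1965): every point in the closure of a semianalytic set is the starting point of an analytic curve that lies in the set at all small positive times.

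Both $\Phi$ and $b_k$ are real analytic in the coefficients. If the inequality fails, compactness gives a point $(R_0,0)$ in the closure of $\{(R,\lambda):\Phi(R)<\lambda b_k(R)^2\}$. Let $(R_t,\lambda_t)$ be the resulting curve. Then $b_k(R_t)$ is not identically zero, so it has a finite order $\nu\ge0$ at $t=0$. Since $\lambda_t\to0$, we have $\Phi(R_t)=o(t^{2\nu})$.

Expand $\Delta_{R_t}(\xi)=\sum_rt^r\Delta_r(\xi)$. The series converges locally uniformly and each $\Delta_r$ is entire. If $\Delta_r$ is the first nonzero term, then $\Phi(R_t)$ has exact order $t^{2r}$. Therefore $\Delta_0=\dots=\Delta_\nu=0$.

Differentiating at $\xi=0$ now shows that $\mathbb E[L_kR_t]$ and $\mathbb E[L_kR_t^2]$ are $O(t^{\nu+1})$. The same then holds for $b_k(R_t)=\mathbb E[L_kR_t^2]-2\,\mathbb ER_t\,\mathbb E[L_kR_t]$, which contradicts the definition of $\nu$. ∎

### 6.4 Proof of Theorem 3.3

(i) We use the maximally flat polynomial of Butterworth (1930),
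$$q(s)=\prod_{k=1}^D(1-s/z_k),\qquad z_k=e^{\mathrm i\pi(2k-1)/(2D)}.$$
It satisfies $|q(s)|^2=1+s^{2D}$ for real $s$. Let $P$ be any smooth function with $\eta:=\sup_{|x|\le1}|P(x)-e^{\mathrm i\pi x}|\le1/8$, and set
$$R(\mathbf x)=\tfrac12\operatorname{Re}\{q(s)P(x_2)P(x_3)\},\qquad s=\frac{ax_1}{4D}.$$
Then $|R|\le1$.

*Influence.* We have
$$(\arg q)'(s)=\sum_k\frac{\operatorname{Im}z_k}{|s-z_k|^2},\qquad\sum_k\operatorname{Im}z_k=\frac1{\sin\{\pi/(2D)\}}\in[2D/\pi,\,D].$$
Since $|s-z_k|\in[1/2,3/2]$, the derivative of $\arg q$ with respect to $x_1$ lies in $[2a/(9\pi),a]$. As $|q|\ge1$, this gives $|q(s)-q(s')|\ge ca|x_1-x_1'|$.

For every complex number $\lambda$,
$$\|\operatorname{Re}\{\lambda P(X_2)P(X_3)\}\|\ge|\lambda|\,(2^{-1/2}-3\eta)\ge|\lambda|/4.$$
Since $\tau_1$ is half the mean squared change in $R$ when $X_1$ is resampled, we obtain $\tau_1\ge ca^2$.

*Dependence.* For $u,v\in[0,1]$, put $P_u(x)=(1-u)e^{\mathrm i\pi x}+uP(x)$ and
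$$G(u,v)=\mathbb E\,\phi\big(y-\tfrac12\operatorname{Re}\{q(s)P_u(X_2)P_v(X_3)\}\big).$$
Then
$$p(y\mid x_1)=G(1,1)=G(1,0)+G(0,1)-G(0,0)+\int_0^1\!\!\int_0^1\partial_u\partial_vG\,du\,dv.$$
The last term is at most $C\eta^2M_2(y)$ in absolute value.

When $uv=0$, the law of $P_u(X_2)P_v(X_3)$ is rotation invariant. In the first three terms we may therefore replace $q(s)$ by $|q(s)|$. Replacing $|q(s)|$ by 1 then costs at most $Cs^{2D}M_2(y)$ and leaves a function of $y$ alone. Lemma 6.2 yields
$$\omega_1+\chi_1\le C\big[\{a/(4D)\}^{2D}+\eta^2\big]^2.$$

For the first claim take $P(x)=e^{\mathrm i\pi x}$. For the second take $a=1$ and let $P$ be the Taylor polynomial of $e^{\mathrm i\pi x}$ of degree $D$. Then $\eta\le\pi^{D+1}/(D+1)!$. This is at most $(C/D)^D$, and is below $1/8$ for $D\ge8$.

(ii) Take $F$ from Proposition 6.3, let $l_D=N+2$, and put
$$R_a(\mathbf x)=\tfrac14F(ax_1,x_2,x_3,\dots,x_{N+2}).$$
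For small $a$, property (a) gives $|R_a|\le1$ and $\tau_2\ge c$, and property (b) gives $\tau_1\ge ca^2$.

By (c), the function $s\mapsto\mathbb E\phi(y-F(s,U,\mathbf Z)/4)$ has vanishing derivatives of orders $1,\dots,2D-1$ at zero. Its derivative of order $2D$ is bounded by $CM_{2D}(y)$ for $|s|\le a_0$. By Taylor's theorem, Lemma 6.2 applies with $\rho=Ca^{2D}$. ∎

### 6.5 Proof of Theorem 3.4

(i) By Lemma 6.1(c), with probability at least $1-\gamma$ the rule discards $j$ if $\omega_j=0$, and keeps $j$ if $\omega_j>4C_0t/n$. Apply Theorem 3.2(ii).

(ii) Take $R_a$ with $a=c_1(t/n)^{1/(4D)}$, where $c_1\le a_0$ is small enough that $n\chi_1\le t/2$. Then $\tau_1\ge c(t/n)^{1/(2D)}$.

Applying the same polynomial to features $2,\dots,l_D+1$ gives a member of $\mathcal P(D,l)$ that does not involve $x_1$. Under it, the law of $(X_1,Y)$ is the product of the marginals under $R_a$. By Cauchy–Schwarz, a rule of level $\gamma$ keeps feature 1 under $R_a$ with probability at most
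$$\{\gamma(1+\chi_1)^n\}^{1/2}\le\gamma^{1/4}.\qquad∎$$

### 6.6 Proof of Corollary 3.5

(i) If $\omega_j\le4C_0t/n$, Theorem 3.2(i) gives
$$\tau_j\le CD_n^2\,(Cn^{-1}\log^{3/2}n)^{1/(2D_n)}=(\log n)^{2-1/(2\kappa)+o(1)}.$$
Take this bound as $\tau_n^*$. It tends to zero when $\kappa<1/4$.

(ii) The polynomial in Theorem 3.3(i) has $n\chi_1\le n(C/D_n)^{4D_n}=n^{1-4\kappa+o(1)}\to0$. So the total variation distance between the law of $(X_{i1},Y_i)_{i\le n}$ and its law under the shifted polynomial, defined as in Section 6.5, tends to zero. ∎

### 6.7 Proof of Theorem 3.6

Condition on the source fit and the first half of the target sample. The residual forest estimates $g=R+\delta$, and its error equals $\hat f_t-f_t$.

The vector $K$ of split counts on the path to any point is multinomial with parameters $(m,\mathbf p)$. Hence the forest is $\sum_K\mathbb P(K)T_K$, where $T_K$ is the histogram estimator on the grid with $2^{K_j}$ equal intervals along axis $j$. Let $P_K$ be the orthogonal projection onto functions that are constant on the cells of this grid.

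*Step 1: the weights.* Parts (a) and (c) of Lemma 6.1, applied conditionally on the source fit, give $\mathbb E(\sqrt{\hat\omega_j}-\sqrt{\omega_j})^2\le Cn^{-z_s/2}$. Thus the event
$$\mathcal E=\big\{\max_j|\sqrt{\hat\omega_j}-\sqrt{\omega_j}|\le n^{-z_s/8}\big\}\tag{6}$$
has probability at least $1-Cn^{-z_s/4}$, uniformly in $R$. On $\mathcal E$ we have $\sum_j\hat\omega_j\le C$, by Lemma 6.1(b).

*Step 2: upper bounds.* A cell count $N$ is binomial, with $\mathbb E[1\{N\ge1\}/N]\le2^{m+1}/n$ and $\mathbb P(N=0)\le2^m/n$. Conditioning on the counts gives
$$\mathbb E\|T_K-g\|^2\le2\|g-P_Kg\|^2+(2\sigma^2+\|g\|^2)\,2^m/n.$$

The projection $P_K$ is a product of commuting projections, one for each axis. Poincaré's inequality on each interval therefore gives
$$\|R-P_KR\|^2\le C\sum_j4^{-K_j}\|\partial_jR\|^2\le C_D\sum_j4^{-K_j}\tau_j.$$
The last step uses equivalence of norms on univariate polynomials of degree at most $D$ modulo constants.

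Now $\mathbb E4^{-K_j}=(1-3p_j/4)^m$. Applying Jensen's inequality over $K$ and removing the conditioning, we obtain
$$\mathcal R_m(R)\le C\Big\{\sum_j\tau_j\,\mathbb Ee^{-3mp_j/4}+\frac{2^m}n+\mathbb E\|\delta\|^2\Big\}.\tag{7}$$
This holds for any weights chosen independently of the second half of the sample, and $C$ does not depend on $d$.

Take $m=\lfloor\frac12\log_2n\rfloor$. Features with $\tau_j<m^{-1/(2D)}$ contribute at most $lm^{-1/(2D)}$ to the sum. For the others, Theorem 3.2(ii) gives $\omega_j\ge c\tau_j^{2D}\ge c/m$. By (6), we then have $p_j\ge c\tau_j^{2D}$ on $\mathcal E$ for large $n$. The uniform bound follows from
$$\sup_{\tau\ge0}\tau e^{-cm\tau^{2D}}\le Cm^{-1/(2D)}.$$
For a fixed $R$, every nonzero $\tau_j$ is a positive constant, so all terms of (7) decay polynomially in $n$.

*Step 3: lower bound.* Conditionally, $\mathbb ET_K=\nu_mP_Kg$, where
$$\nu_m=1-(1-2^{-m})^n\le\min(1,n2^{-m}).$$
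In particular $m\nu_m\le\log_2n$ for every $m$, provided $n\ge4$.

The projection $\Pi=I-E_1$ commutes with $P_K$, and $\Pi P_K=0$ when $K_1=0$. By Jensen's inequality and the triangle inequality, the conditional risk is at least
$$\Big\|\Pi\Big(g-\nu_m\sum_K\mathbb P(K)P_Kg\Big)\Big\|^2\ge\{1-\nu_m\mathbb P(K_1>0)\}^2\,\|\Pi g\|^2 .$$
Also $\mathbb P(K_1>0)\le mp_1$ and $\|\Pi g\|^2\ge\tau_1/2-\|\delta\|^2$. Hence, for every $m$,
$$\mathcal R_m(R)\ge\frac{\tau_1}8\,\mathbb P\Big(p_1\le\frac1{2\log_2n}\Big)-\frac14\mathbb E\|\delta\|^2.\tag{8}$$

Take $R_a$ from Theorem 3.3(ii) with $a^{4D}=c_0/\log n$. Then $\omega_1\le Cc_0/\log n$, while $\omega_2\ge c$ by Theorem 3.2(ii). For a small enough constant $c_0$ and large $n$, the event $\mathcal E$ implies $p_1\le1/(2\log_2n)$. Since $\tau_1\ge c(\log n)^{-1/(2D)}$, inequality (8) proves the lower bound.

Finally, the function (1) has $\omega_1=0$, $\omega_3>0$ and $\tau_1=1/8$. Steps 1 and 3 use no polynomial structure up to (8), so its risk is at least $1/64-o(1)$ at every depth. ∎

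### 6.8 Proof of Corollary 4.1

By Theorem 3.4(i) and a union bound, the following holds with probability at least $1-1/n$. Every kept feature is involved in $R$, and every discarded feature has $\tau_j\le C\{\log(dn)/n\}^{1/(2D)}$. Each kept feature then has $p_j\ge1/l$, so $e^{-3mp_j/4}\le Cn^{-1/(2l)}$. Substitute in (7), where at most $l$ of the $\tau_j$ are nonzero. ∎
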